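# The Critical Gain of the Generalized Wang–Landau Algorithm

Claude

*Autonomous unpublished manuscript*

Liang (2005) derived the convergence of the generalized Wang–Landau algorithm by assuming an exact draw at every iteration. We study the algorithm with one accept–reject step per iteration and no truncation of the weights. We assume an integrable target, a global proposal, and $m\ge2$ subregions of positive mass, but no mixing rate, tail condition, or stability. For nonincreasing, nonsummable gains $\delta_n$, there is a threshold at order $1/n$. In the flat-histogram case ($\rho=0$) with Barker's acceptance rule, the estimates converge in probability on every such problem if $\limsup n\delta_n<m/(m-1)$. With either Barker's or the Metropolis–Hastings rule, they diverge on some such problem if $\liminf n\delta_n>m/(m-1)$. For the Metropolis–Hastings rule, the critical constant equals 2 when $m=2$ and is at least $1/21$ for every $m$. For $\rho>0$ and suitably ordered initial weights, convergence holds under either rule if $\limsup n\delta_n<1/(20m+1)$.

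KEY WORDS: Adaptive Markov chain Monte Carlo; Barker's rule; Containment; Stochastic approximation; Wang–Landau algorithm.

## 1. INTRODUCTION

Let $\psi(x)$ be a nonnegative integrable function on a sample space $\mathcal X$ that has been partitioned into subregions $E_1,\dots,E_m$. Normalizing constants and marginal probabilities can be computed from the ratios of the integrals $\int_{E_i}\psi(x)\,dx$. The generalized Wang–Landau (GWL) algorithm of Liang (2005), which extends that of Wang and Landau (2001), estimates these ratios from a single adaptive chain. It gives each subregion a weight, samples from $\psi$ divided by the weights, and multiplies the weight of the visited subregion by $1+\delta_n$. We call $\delta_n$ the gain. A parameter $\rho\ge0$ passes part of each increment on to the subregions of higher index.

Theorem 1 of Liang (2005) asserts convergence in probability for an integrable $\psi$, a global proposal, and a vanishing gain. Its proof treats each sample as an exact draw from the current trial distribution. In practice one Metropolis–Hastings (MH) step is made, and Liang expected that this would not affect convergence. Later published theorems cover the one-step algorithm, but they add quantitative mixing conditions.

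In this article we ask which gains make the one-step algorithm converge on *every* problem with an integrable target, a global proposal, and subregions of positive mass. The answer depends on the constant in $\delta_n=\alpha/n$. For $\rho=0$ and the acceptance rule of Barker (1965), the critical value of $\alpha$ is exactly $m/(m-1)$. For $\rho=0$ and the MH rule, we obtain the same value when $m=2$. For larger $m$ we determine it only up to an absolute factor: it lies between $1/21$ and $m/(m-1)$. For $\rho>0$ we give sufficient conditions.

Section 2 surveys earlier results, and Section 3 states ours. Section 4 describes the example behind the negative result, and Section 5 lists what remains open. Proofs are collected in the Appendix.

## 2. EARLIER CONVERGENCE RESULTS: A LITERATURE REVIEW

### 2.1 Wang–Landau Algorithms

Liang, Liu, and Carroll (2007) proved almost sure convergence of stochastic approximation Monte Carlo, a variant in which the weights are kept in a compact set. They used the theory of Andrieu, Moulines, and Priouret (2005), which rests on drift and minorization conditions. Atchadé and Liu (2010) and Jacob and Ryder (2014) studied the flat-histogram schedule, also under quantitative conditions on the sampler.

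The closest results are those of Fort, Jourdain, Kuhn, Lelièvre, and Stoltz (2015). For $\rho=0$, they proved almost sure convergence and a central limit theorem without truncation. Their target density is bounded above and below, and their proposal density is symmetric and bounded below. Fort, Jourdain, Lelièvre, and Stoltz (2018) removed the lower bound on the target but kept the one on the proposal. That bound excludes every random-walk proposal on $\mathbb R^d$.

### 2.2 Adaptive Chains and Changing Environments

The general theory of adaptive chains requires *containment* (Roberts and Rosenthal 2007), which says that the chain does not drift to states from which mixing takes ever longer. Containment is usually deduced from a drift condition common to all the kernels, which may be subgeometric (Atchadé and Fort 2010). No such condition is assumed here.

The GWL chain is also a random walk among monotonically changing conductances. Amir, Benjamini, Gurel-Gurevich, and Kozma (2020) analyzed such walks on trees by means of monotone potentials. They also showed that on $\mathbb Z^2$, changes that depend on the walk can destroy recurrence. Li and Park (2026) treat general graphs when the changes do not depend on the walk. Our changes do depend on it, and the state space is general.

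## 3. THE ALGORITHM AND ITS CRITICAL GAIN

Let $\mathcal X$ be a standard Borel space with a $\sigma$-finite measure $dx$. We restrict $\mathcal X$ to the set where $\psi>0$, and proposals outside that set are rejected. Let $J(x)$ be the index of the subregion containing $x$, and let $T(y|x)$ be the proposal density. With $0^0=1$, the quantities to be estimated are

$$g_i=\sum_{j\le i}\rho^{i-j}\int_{E_j}\psi(x)\,dx,\qquad i=1,\dots,m,\quad m\ge2 .$$

The algorithm starts from any $X_0\in\mathcal X$ and any positive weights with $\hat g_0(i)\ge\rho\,\hat g_0(i-1)$ for $i\ge2$. Unit weights qualify when $\rho\le1$, and $\hat g_0(i)=\rho^i$ qualifies when $\rho>1$. Iteration $n$ has two steps:

a. Sampling: With $x=X_{n-1}$, draw $y$ from $T(\cdot|x)$ and compute
$$r=\frac{\hat g_{n-1}(J(x))}{\hat g_{n-1}(J(y))}\,\frac{\psi(y)T(x|y)}{\psi(x)T(y|x)} .$$
Set $X_n=y$ with probability $\min\{1,r\}$ (the MH rule) or $r/(1+r)$ (Barker's rule). Otherwise set $X_n=x$.

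b. Weight updating: With $j=J(X_n)$, set $\hat g_n(i)=\hat g_{n-1}(i)+\delta_n\rho^{i-j}\hat g_{n-1}(j)$ for $i\ge j$. Leave the other weights unchanged.

We use the following conditions:

- (A$_1$) $0<\int_{E_i}\psi(x)\,dx<\infty$ for every $i$.
- (A$_2$) The proposal is global, that is, $T(y|x)>0$ for all $x,y\in\mathcal X$.
- (A$_3$) The gains are deterministic, positive, and nonincreasing, and $\sum_n\delta_n=\infty$.

The first two are Liang's, except that we exclude empty subregions. When $\rho=0$, these can simply be deleted.

**Theorem 1.** Suppose that (A$_1$)–(A$_3$) hold, together with one of the following:

(i) $\rho=0$, Barker's rule is used, and $\limsup n\delta_n<m/(m-1)$;

(ii) $m=2$, either rule is used, and $\limsup n\delta_n<2$;

(iii) either rule is used, and $\limsup n\delta_n<1/(20b+1)$, where $b=1$ if $\rho=0$ and $b=m$ if $\rho>0$.

Then, for every $i$,

$$\frac{\hat g_n(i)}{\sum_j\hat g_n(j)}\longrightarrow\frac{g_i}{\sum_jg_j}\quad\text{in probability.}$$

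**Theorem 2.** Let $\rho=0$, $m\ge2$, and $\hat g_0\equiv1$. Suppose that (A$_3$) holds and $\liminf n\delta_n>m/(m-1)$. Then there are a target, a partition, and a proposal on the positive integers that satisfy (A$_1$) and (A$_2$) and for which $\log\{\hat g_n(1)/\hat g_n(2)\}$ is not bounded in probability. This holds for either rule and every starting point.

For $\rho=0$, let $\alpha_*(m)$ be the supremum of the $\alpha$ for which the gain $\alpha/n$ gives convergence on every problem satisfying (A$_1$) and (A$_2$). The two theorems give the following.

**Corollary 1.** Under Barker's rule, $\alpha_*(m)=m/(m-1)$. Under the MH rule, $\alpha_*(2)=2$ and $1/21\le\alpha_*(m)\le m/(m-1)$ for all $m$.

By (iii), the single gain $\delta_n=1/\{n\log(n+1)\}$ gives convergence under (A$_1$) and (A$_2$) for every $m$, every $\rho$, and both rules.

Theorem 1 does not cover the slowly decreasing gains that Liang allows under exact sampling. Theorem 2 shows that no theorem for the one-step algorithm can cover them under (A$_1$) and (A$_2$) alone. Constant gains, the gains $n^{-a}$ with $0<a<1$, and, for $m\ge3$, the gain $m/n$ of Belardinelli and Pereyra (2007) each fail on some problem.

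The main step in the proof of Theorem 1 is to derive containment. We test the evolution of the chain against a smoothed version of its own occupation density. The smoothing acts on the weights, and it is chosen so that every possible move contributes a term of favorable sign. The slope of the smoothing kernel then determines the admissible gain.

## 4. AN ILLUSTRATIVE EXAMPLE

The following informal description of the example in Theorem 2 shows where the constant comes from. Assign the integer $k$ to the subregion with index $k$ modulo $m$. Let the chain often propose $k+1$ from $k$, but accept only after the weight of its own subregion has grown far enough. Make all other proposals very rare. The adaptation then works as a ratchet that pushes the chain to infinity.

With $\delta_n=\alpha/n$, the log weights sum to about $\alpha\log n$ at time $n$. Their growth can pay for a total decrease of $(1-1/m)\alpha\log n$ in $\log\psi$ along the path. Backward proposals must have probability below $1/n$, and by the acceptance rule this uses up $\log n$ of that amount. Thus $\psi$ at the current state is about

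$$n^{1-\alpha(1-1/m)} .$$

This decays, as an integrable target must, exactly when $\alpha>m/(m-1)$.

## 5. DISCUSSION

The exact-draw assumption matters for the convergence of the GWL algorithm. Without it, and without a mixing condition, the gain must be small.

First, this restriction conflicts with the usual choice of gain. The central limit theorem of Fort et al. (2015) gives the rate $n^{-1/2}$ for $\delta_n=\alpha/n$ when $\alpha>m/2$. For $m\ge3$ and $\rho=0$, every such gain fails on some problem. Theorem 1 itself gives no rate, and small gains may be slow in practice.

Second, several questions remain open. We have not found the exact constant for the MH rule with $m\ge3$, nor for $\rho>0$. We have also not settled the boundary case $\alpha=m/(m-1)$ or almost sure convergence.

## APPENDIX: PROOFS

### Notation

Put $v_n(i)=\hat g_n(i)/g_i$ and $t_n=\sum_{l\le n}\log(1+\delta_l)$. Let AM, GM, and HM denote the arithmetic, geometric, and harmonic means of a positive vector, and let $\bar v=v/\mathrm{GM}(v)$. Theorem 1 asserts that $\bar v_n\to(1,\dots,1)$ in probability. The inequalities $\hat g_n(i)\ge\rho\hat g_n(i-1)$ are preserved by step b, so

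$$1\le v_n(i)/v_{n-1}(i)\le1+\delta_n. \tag{A.1}$$

Each $v_n$ has finitely many possible values.

Let $\pi\propto\psi/g_J$ and $\pi_v\propto\pi/v_J$ be probability distributions. The kernel $P_v$ of step a is reversible for $\pi_v$ and depends only on $\bar v$. Its accepted part is $v_{J(x)}c_v(x,y)\pi(dy)$, where

$$c_v(x,y)=\frac1{\max\{av_i,a'v_j\}}\ \ \text{(MH)},\qquad c_v(x,y)=\frac1{av_i+a'v_j}\ \ \text{(Barker)}. \tag{A.2}$$

Here $i=J(x)$, $j=J(y)$, $a=\pi(y)/T(y|x)$, and $a'=\pi(x)/T(x|y)$. Thus $c_v$ is symmetric in $(x,y)$.

For the proof of Theorem 1, fix $\alpha$ strictly between $\limsup n\delta_n$ and the bound in the relevant case. Put $z_n=v_n$ in cases (i) and (iii), put $z_n=\bar v_n$ in case (ii), and let $u_n=\log z_n$. For fixed $(x,y)$, write $c(u)$ for $c_z(x,y)$ at $z=e^u$. Constants $C$ may change from line to line.

### Two Lemmas

The first lemma constructs the smoothing. The identity in case (i) is of a type familiar in Pick interpolation (Agler and McCarthy 2002). Case (iii) uses a commutator estimate in the spirit of DiPerna and Lions (1989).

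**Lemma A.1.** There are $\epsilon\in(0,1]$, constants $\beta,\gamma,\nu\ge0$, and a positive continuous function $\kappa$ on $\mathbb R^m$ with the following properties. To each finite nonnegative measure $\Lambda$ carried by finitely many possible values of the $u_n$, there corresponds a function $G_\Lambda$ such that:

(a) $C^{-1}(\kappa*\Lambda)^\epsilon\le G_\Lambda\le C(\kappa*\Lambda)^\epsilon$;

(b) $G_\Lambda(u_n)\le(1+\delta_n)^\beta G_\Lambda(u_{n-1})$;

(c) $\int c\,(G_\Lambda-G_{\Lambda'})\,d(\Lambda-\Lambda')\ge0$ for all $\Lambda,\Lambda'$ and all $(x,y)$.

Moreover:

(d) for $l\le n$ and all $i$,
$$\kappa(u_l-u_n)z_n(i)\le Ce^{(\beta+\gamma)(t_n-t_l)}z_l(i),\qquad \nu(t_n-t_l)\le\log\frac{\mathrm{GM}(z_n)}{\mathrm{GM}(z_l)}\le t_n-t_l;$$

(e) $\lambda=(1+\epsilon)\beta/\epsilon+\gamma-\nu$ satisfies $0<\lambda\alpha<1$.

*Proof.* Write $\eta=\Lambda-\Lambda'$.

*Case (i).* Take $\kappa(u)=\prod_l\operatorname{sech}(u_l/2)$, $G_\Lambda=\kappa*\Lambda$, and $(\epsilon,\beta,\gamma,\nu)=(1,1/2,0,1/m)$. Then $\lambda=1-1/m$. At each iteration exactly one coordinate of $u_n$ increases, by $\log(1+\delta_n)$. This gives (b) and (d), because $\log\operatorname{sech}(s/2)$ is $1/2$-Lipschitz and $\operatorname{sech}(s/2)\le2e^{-|s|/2}$.

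For (c), let $v=e^u$ and $v'=e^{u'}$. By (A.2),

$$\{c(u)+c(u')\}\kappa(u-u')=2^mc(u)c(u')\prod_l\sqrt{v_lv_l'}\,\Big\{a\prod_{l\ne i}\frac1{v_l+v_l'}+a'\prod_{l\ne j}\frac1{v_l+v_l'}\Big\}.$$

This kernel is positive semidefinite, since $1/(s+s')=\int_0^\infty e^{-rs}e^{-rs'}dr$. Its integral against $\eta\otimes\eta$ is twice the integral in (c).

*Case (ii).* Here $u=(\omega/2,-\omega/2)$, and $\omega$ changes by at most $\log(1+\delta_n)$ at iteration $n$. Take $\kappa(u)=e^{-|u_1-u_2|/4}$, $G_\Lambda=\kappa*\Lambda$, and $(\epsilon,\beta,\gamma,\nu)=(1,1/4,0,0)$. Then $\lambda=1/2$, and (b) and (d) are immediate.

As a function of $\omega$, $c$ satisfies $|c'|\le c/2$. We may make $c$ constant on each side of an interval containing the support of $\eta$. The function $F=\kappa*\eta$ solves $-F''+F/16=\eta/2$, so

$$\int cF\,d\eta=2\int\{c(F')^2+cF^2/16+c'FF'\}\,d\omega\ge2\int c\,(|F'|-|F|/4)^2d\omega\ge0 .$$

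*Case (iii).* Let $r_k=4^{-k}/10$ and $\phi_k(u)=(2r_k)^{-m}e^{-|u|_1/r_k}$ for $k\ge0$. For any measure $\mu$, write $\mu_k=\phi_k*\mu$. Take $\epsilon>0$ with $4^{m\epsilon}<2$, let $\kappa=\phi_0$, and define

$$G_\Lambda=\sum_{k\ge0}8^{-k}\,\phi_k*(\Lambda_k^\epsilon).$$

For $\Lambda\ne0$, the function $\log\Lambda_k$ is $r_k^{-1}$-Lipschitz for $|\cdot|_1$, and $\Lambda_k\le4^{mk}\Lambda_0$. Hence

$$\phi_k*(\Lambda_k^\epsilon)\le4^{mk\epsilon}(1-\epsilon)^{-m}\Lambda_0^\epsilon,\qquad \phi_0*(\Lambda_0^\epsilon)\ge(1+\epsilon)^{-m}\Lambda_0^\epsilon,$$

which gives (a). The logarithm of the $k$th term of $G_\Lambda$ is $\epsilon/r_k$-Lipschitz. Therefore $\log G_\Lambda$ is $\epsilon L$-Lipschitz, where

$$L=10\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^m\sum_{k\ge0}2^{-k}4^{mk\epsilon}\longrightarrow20\quad\text{as }\epsilon\to0 .$$

Because $|u_n-u_{n-1}|_1\le b\log(1+\delta_n)$, (b) holds with $\beta=\epsilon Lb$. By (A.1), (d) holds with $\gamma=1$ and $\nu=0$. Then $\lambda=(1+\epsilon)Lb+1$, so (e) holds for small $\epsilon$.

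It remains to prove (c). With $\Gamma=s\Lambda+(1-s)\Lambda'$, the integral in (c) equals

$$\epsilon\int_0^1\sum_k8^{-k}\int(c\eta)_k\,\eta_k\,\Gamma_k^{\epsilon-1}\,du\,ds. \tag{A.3}$$

Fix $s\in(0,1)$, so that $|\eta|\le C\Gamma$. Define

$$\|f\|_k^2=\int f^2c^{-1}\Gamma_k^{\epsilon-1}du,\qquad A_k=\|c\,\eta_k\|_k,\qquad B_k=\|(c\eta)_k-c\,\eta_k\|_k .$$

By (A.2), $|\log c(u+Y)-\log c(u)|\le M:=\max\{|Y_i|,|Y_j|\}$ for all $u,Y\in\mathbb R^m$. Treating the finitely many atoms of $\eta$ separately gives $A_k^2\le C4^{mk\epsilon}$ and $B_k^2\le C4^{mk\epsilon}r_k^2\to0$.

Let $Y$ have independent coordinates, each equal to 0 with probability $1/16$ and otherwise Laplace with scale $r_k$. Comparing characteristic functions shows that $\phi_k(u)=E\phi_{k+1}(u-Y)$. Consequently,

$$\{(c\eta)_k-c\eta_k\}(u)=E\big[\{(c\eta)_{k+1}-c\eta_{k+1}\}(u-Y)\big]+E\big[\{c(u-Y)-c(u)\}\eta_{k+1}(u-Y)\big].$$

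The map $(f,w)\mapsto f^2w^{\epsilon-1}$ is jointly convex for $w>0$, and $\Gamma_k(u)=E\Gamma_{k+1}(u-Y)$. Jensen's inequality and a change of variable give

$$B_k\le(Ee^M)^{1/2}B_{k+1}+\{E(e^M+e^{-M}-2)\}^{1/2}A_{k+1}.$$

The variable $M$ is stochastically smaller than the maximum $M^*$ of two independent exponential variables of mean $r_k$. We have $Ee^{\pm M^*}=\{(1\mp r_k)(1\mp r_k/2)\}^{-1}$. Since $r_k\le1/10$, it follows that $B_k\le e^{r_k}B_{k+1}+2r_kA_{k+1}$. Iterating, and using $\sum_kr_k=2/15$, gives

$$B_k\le0.23\sum_{l\ge k}4^{-l}A_{l+1}.$$

Put $A=\sum_k8^{-k}A_k^2<\infty$. The Cauchy–Schwarz inequality yields $B_k^2\le0.23^2\cdot16\cdot2^{-k}A$, so $\sum_k8^{-k}B_k^2\le0.91A$. The sum in (A.3) is therefore at least $A-\sum_k8^{-k}A_kB_k\ge0$. ∎

We next introduce renewal times by the splitting method of Nummelin (1978). Let $\pi_*=\min_i\pi(E_i)$. For $\theta>0$, with $a$ and $a'$ as in (A.2), define

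$$U_x=\{y:1/(a+a')\ge\theta\},\qquad D=\{x:\pi(U_x)\ge1-\pi_*/4\}.$$

By (A$_2$), $D$ increases to $\mathcal X$ as $\theta\downarrow0$. Take $\theta$ small enough that $\pi(D)\ge1-\pi_*/4$. If $x\in D$ and $i$ is the first index minimizing $v_i$, then (A.2) gives

$$P_v(x,\cdot)\ge\tfrac12\theta\pi_*\,\pi(\cdot\mid U_x\cap D\cap E_i),$$

and the conditioning set has $\pi$-measure at least $\pi_*/2$. Whenever $X_n\in D$, we may thus toss a coin with success probability $\theta\pi_*/2$ and, on success, draw $X_{n+1}$ from this conditional law. We then call $n+1$ a *renewal time*.

At a renewal time $S$, conditionally on the past and on the coin, there is an index $i$ such that

$$X_S\text{ has a }\pi\text{-density at most }C1_{D\cap E_i},\qquad v_S\text{ is nonrandom},\qquad \bar v_S(i)\le C. \tag{A.4}$$

The same situation can be arranged at a fixed initial time. While the chain remains at $X_0$, the ratios $v_n(J(X_0))/v_n(l)$ stay bounded away from zero. So a proposal is eventually accepted, almost surely, and from then on the position has a density.

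Choose $n_0$ so large that $\delta_n\le\alpha/n$ for $n>n_0$ and a proposal has been accepted by time $n_0$ with probability close to 1. Discard the points where the resulting density of $X_{n_0}$ is large. Then decrease $\theta$ so that $X_{n_0}\in D$ with probability close to 1. Splitting according to $v_{n_0}$ and $J(X_{n_0})$ gives finitely many events, of total probability arbitrarily close to 1, on each of which (A.4) holds with $S=n_0$.

It suffices to prove Theorem 1 conditionally on one such event, and we condition on it from now on. Constants may depend on this event.

**Lemma A.2.** Let $p=(1+\epsilon)/\epsilon$. For all $N\ge n_0$, $w\in\mathbb Z^m$, and measurable $f\ge0$,

$$\frac1N\sum_{n=N}^{2N-1}E\big[f(X_n);\lfloor\log\bar v_n\rfloor=w\big]\le C\Big(\int f^pe^{-w_{J}}d\pi\Big)^{1/p}, \tag{A.5}$$

where the integer part is taken coordinatewise and $C$ does not depend on $N$, $w$, or $f$.

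*Proof.* Let $S_0=n_0$, and let $S_{k+1}$ be the first renewal time after $2S_k$, or $\infty$ if there is none. Consider one interval $[S,S')=[S_k,S_{k+1})$ with $S<2N$, and condition as in (A.4). The expected number of visits to $D$ during this interval is at most $S+2/(\theta\pi_*)\le CS$.

For $S\le n<2N$, let $h_{n,u}$ be the $\pi$-density of $P(X_n\in\cdot\,,u_n=u,n<S')$. These densities are bounded, by reversibility and induction on $n$. Put $\tau=t_{2N}-t_S$ and

$$\varrho_n=(1+1/N)^{-(n-S)}e^{-\beta(t_n-t_S)}.$$

For each $x$, let $\Lambda_x$ be the measure that gives mass $\sum_{S\le n<2N}\varrho_ne^{u_{J(x)}}h_{n,u}(x)$ to the point $u$. Define

$$G(x,u)=G_{\Lambda_x}(u),\qquad \Psi_n=\varrho_nE[G(X_n,u_n);\,n<S'].$$

By (b) and the Markov property, for $S\le n<2N$,

$$(1+1/N)\Psi_{n+1}\le\Psi_n-\varrho_n\sum_u\int h_{n,u}\,(I-P_{e^u})G(\cdot,u)\,d\pi .$$

Sum the subtracted terms over $n$ and use the symmetry of $c_v$. The result is

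$$\frac12\iint\Big\{\int c_{e^u}(x,y)\,(G_{\Lambda_x}-G_{\Lambda_y})(u)\,(\Lambda_x-\Lambda_y)(du)\Big\}\pi(dx)\pi(dy),$$

which is nonnegative by (c). Hence

$$\frac1N\sum_{n=S}^{2N-1}\Psi_n\le2\Psi_S. \tag{A.6}$$

We bound the right side of (A.6) using (A.4), (a), and Jensen's inequality, followed by (d) and the bound on the number of visits to $D$:

$$\Psi_S\le C\Big\{\sum_{n=S}^{2N-1}\varrho_nE\big[\kappa(u_S-u_n)z_n(i);X_n\in D\cap E_i,\,n<S'\big]\Big\}^\epsilon\le C\{Se^{\gamma\tau}\mathrm{GM}(z_S)\}^\epsilon .$$

For the left side, consider the pairs $(n,u)$ that can occur with $\max\{S,N\}\le n<2N$ and $\lfloor\log\bar v_n\rfloor=w$. By (d), their $u$-values lie in at most $C(1+\tau)$ unit cubes. Fix one cube, and let $\sigma=N^{-1}\sum h_{n,u}$, summed over the pairs with $u$ in that cube.

Because $t_{2N}-t_N\le\alpha$, these pairs satisfy

$$\varrho_n\ge C^{-1}e^{-\beta\tau},\qquad e^{u_l}\ge C^{-1}e^{w_l+\nu\tau}\mathrm{GM}(z_S)\quad\text{for all }l.$$

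Since $\kappa$ is bounded below on bounded sets, (a) gives

$$\frac1N\sum_n\Psi_n\ge C^{-1}e^{-(1+\epsilon)\beta\tau}\{Ne^{\nu\tau}\mathrm{GM}(z_S)\}^\epsilon\int e^{\epsilon w_J}\sigma^{1+\epsilon}d\pi .$$

Combining the two bounds with (A.6), and using $e^\tau\le(2N/S)^\alpha$, we obtain

$$\int e^{\epsilon w_J}\sigma^{1+\epsilon}d\pi\le C(Se^{\lambda\tau}/N)^\epsilon\le C(S/N)^{\epsilon(1-\lambda\alpha)}.$$

By Hölder's inequality, the conditional contribution of $[S,S')$ to the left side of (A.5) is at most

$$C\{1+\log(2N/S)\}(S/N)^{(1-\lambda\alpha)/p}\Big(\int f^pe^{-w_J}d\pi\Big)^{1/p}.$$

We have $\lambda\alpha<1$ and $S_{k+1}>2S_k$. So the prefactors, summed over the $k$ with $S_k<2N$, are bounded by a nonrandom constant. Taking expectations proves (A.5). ∎

### Proof of Theorem 1

Let $V=\log(\mathrm{AM}/\mathrm{GM})$. Put $R_{ij}=\rho^{i-j}g_j/g_i\in[0,1]$ for $j\le i$, and $R_{ij}=0$ otherwise. Step b adds $\delta_nR_{ij}v_j$ to $v_i$, where $j=J(X_n)$. By (A.1),

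$$V(v_n)-V(v_{n-1})\le\delta_n\chi(X_n,v_{n-1})+\delta_n^2,\qquad \chi(x,v)=\frac{v_{J(x)}}m\sum_iR_{iJ(x)}\Big(\frac1{\mathrm{AM}}-\frac1{v_i}\Big).$$

Along the run $|\chi|\le m$, and always $\chi\le v_{J(x)}/\mathrm{AM}-1/m$.

Let $q_j=g_j^{-1}\int_{E_j}\psi\,dx\le1$. Then $\sum_jR_{ij}q_j=1$, which is the identity behind Liang's proof. The mean of $\chi$ under $\pi_v$ is therefore

$$\bar\chi(v)=\frac{1/\mathrm{AM}-1/\mathrm{HM}}{\sum_jq_j/v_j}\le-\frac1m\Big(1-\frac{\mathrm{HM}}{\mathrm{AM}}\Big)\le-\frac{1-e^{-V}}m .$$

Let $W=e^{V/(2p)}$. Fix $K>0$, and let $\zeta$ be a continuous function of $V$, with values in $[0,1]$, that equals 1 for $V\le K$ and 0 for $V\ge K+1$. The two bounds on $\chi$ and $\bar\chi$ give

$$W\chi\le-\frac{W-1}m+\xi+\xi',\qquad \xi=\zeta W(\chi-\bar\chi),\qquad \xi'=1\{V>K\}\,W\frac{v_J}{\mathrm{AM}} .$$

Put $y_n=EW(v_n)-1\ge0$ and $\omega=1/(4pm)$. For large $n$,

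$$y_n\le(1-\omega\delta_n)y_{n-1}+\delta_ne_n,\qquad e_n=|E\xi(X_n,v_{n-1})|+E\xi'(X_n,v_{n-1})+C\delta_n. \tag{A.7}$$

We now bound the averages of $e_n$ over the blocks $N\le n<2N$.

*The term $\xi'$.* When $\lfloor\log\bar v\rfloor=w$, the ratio $\mathrm{AM}/\mathrm{GM}$ is within a constant factor of $e^{k}$, where $k=\max_iw_i$. By (A.1), replacing $v_{n-1}$ by $v_n$ changes only constants. Apply (A.5) with $f=e^{w_J-k}$, for which $f^pe^{-w_J}\le e^{-k}$. The contribution of $w$ is then at most $Ce^{-k/(2p)}$.

Since $-m<\sum_iw_i\le0$, there are at most $C(1+k)^m$ such $w$ for each $k$. The block averages of $E\xi'$ are thus at most $C\sum_{k\ge K-C}(1+k)^me^{-k/(2p)}$, which tends to 0 as $K\to\infty$.

*The term $\xi$.* A kernel that has invariant distribution $\pi_v$ and is $\pi_v$-irreducible and aperiodic converges to $\pi_v$ in total variation from $\pi_v$-almost every point (Tierney 1994, thm. 1). By (A$_2$), this applies to $P_v$. The convergence holds from every point, because the position after the first acceptance has a density.

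The distance $\|P_v^\ell(x,\cdot)-\pi_v\|$ is continuous in $\bar v$ and nonincreasing in $\ell$. The set $\{\bar v:V\le K+1\}$ is compact, so Dini's theorem gives

$$d_\ell(x):=\sup_{V(v)\le K+1}\|P_v^\ell(x,\cdot)-\pi_v\|\downarrow0\quad\text{for every }x.$$

Both $\xi(x,v)$ and $P_v(x,\cdot)$ are uniformly continuous in $\log\bar v$, uniformly in $x$, and $\xi(\cdot,v)$ has mean zero under $\pi_v$. For fixed $\ell$, conditioning at time $n-\ell$ therefore gives

$$|E\xi(X_n,v_{n-1})|\le C_KE[d_\ell(X_{n-\ell});V(v_{n-\ell})\le K+1]+o(1).$$

By (A.5), the upper limit of the block averages is at most $C_K\|d_\ell\|_{L^p(\pi)}$. Letting $\ell\to\infty$ shows that it is zero.

*Conclusion.* Given $\bar e>0$, we can choose $K$ so that all late block averages of $e_n$ are at most $\bar e$. Put $\Sigma_k=\sum_{2^k\le n<2^{k+1}}\delta_n$. These numbers are bounded, and their sum diverges. Because the gains are nonincreasing, for large $k$

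$$\sum_{2^k\le n<2^{k+1}}\delta_ne_n\le2^k\delta_{2^k}\bar e\le2\bar e\,\Sigma_{k-1}.$$

For $2^h\le n<2^{h+1}$, iterating (A.7) gives

$$y_n\le o(1)+2\bar e\sum_{k\le h}\Sigma_{k-1}\exp\Big(-\omega\sum_{k<l<h}\Sigma_l\Big)\le o(1)+C\bar e,$$

with $C$ independent of $K$. Hence $y_n\to0$. Thus $V(v_n)\to0$ in probability, which is equivalent to $\bar v_n\to(1,\dots,1)$ in probability. ∎

### Proof of Theorem 2

By hypothesis, there is an $\alpha>m/(m-1)$ such that $\log n\le t_n/\alpha+C$ for all $n$.

*Construction.* For large $k$ and $0\le i\le k$, let $n(k,i)$ be the first $n$ with $t_n\ge k^6+2ik^3$. Let $(N_k,N_k')$ be the pair $(n(k,i),n(k,i+1))$ with the smallest ratio. For the finitely many small $k$, choose $N_k=N_k'$ so that $0=N_0<N_1<N_2<\cdots$. For large $k$,

$$t_{N_k}=k^6+O(k^4),\qquad t_{N_k}+k^3\le t_{N_k'}=k^6+O(k^4).$$

Also $\log(N_k'/N_k)\le k^{-1}\log\{n(k,k)/n(k,0)\}$. The intervals $[n(k,0),n(k,k)]$ are disjoint, and $\log n(k,k)=O(k^6)$. Hence

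$$\sum_{j\le k}\log(N_j'/N_j)=o(k^6).$$

Let $J(k)\equiv k\pmod m$. The *planned path* has $X_n=k$ for $N_{k-1}<n\le N_k$. Let $\ell_k$ be the value of $\log\hat g_{N_k}(J(k))$ on this path, with $\ell_k=0$ for $k\le0$. Then

$$\ell_k-\ell_{k-m}=t_{N_k}-t_{N_{k-1}}=6k^5+O(k^4),\qquad \ell_k=k^6/m+O(k^5).$$

Define the proposal by $T(k+1|k)=1/4$ and $T(l|k)=2^{-l}e^{-k}/(4N_k')$ for $l\notin\{k,k+1\}$, with the remaining mass at $k$. This proposal is global. Define the target by $\psi(1)=1$ and

$$\frac{\psi(k+1)T(k|k+1)}{\psi(k)}=\frac{e^{\ell_{k+1-m}-\ell_k}}{N_k}.$$

Summing logarithms gives

$$\log\psi(k+1)=-\sum_{i=0}^{m-2}\ell_{k-i}+\log N_{k+1}+o(k^6)\le-\Big(1-\frac1m-\frac1\alpha+o(1)\Big)k^6 .$$

Thus $\psi$ is summable, and (A$_1$) holds.

*Regular passages.* Suppose that, from time 1 on, the chain has visited $1,2,\dots,k$ in order. For $j<k$, let $n_j$ be its last time at $j$, and write $\log\hat g_{n_j}(J(j))=\ell_j+\Delta_j$. Put $\Delta_j=0$ for $j\le0$. For $n>n_{k-1}$, let $\Delta(n)$ be the value that $\Delta_k$ would take if $n_k=n$, and set

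$$Z(n)=\Delta(n)-\Delta_{k+1-m}+\log(n/N_k).$$

If the chain is still at $k$ at time $n$, it moves to $k+1$ with probability $\min\{1/4,e^{Z(n)}/n\}$ under the MH rule. Under Barker's rule, the probability lies between half of this value and this value. Call passage $k$ *regular* if the chain leaves $k$ for $k+1$ and $|Z(n_k)|\le k$.

Errors grow slowly over regular passages. To see this, define

$$Q_k=\Big(\sum_{i=0}^{m-2}\Delta_{k-i}\Big)^2+\sum_{i=0}^{m-2}\Delta_{k-i}^2,\qquad \Theta_k=\sum_{i=0}^{m-1}\Delta_{k-i}=t_{n_k}-t_{N_k}.$$

The quantities $\Theta_k$ and $\log(n_k/N_k)$ have the same sign. So for a regular passage,

$$Q_k-Q_{k-1}=2(\Delta_k-\Delta_{k+1-m})\Theta_k\le2k|\Theta_k|\le2k\big(\sqrt{Q_k}+\sqrt{Q_{k-1}}\big).$$

If passages $1,\dots,k$ are regular, it follows that

$$|\Delta_k|\le\sqrt{Q_k}\le k(k+1),\qquad |t_{n_k}-t_{N_k}|\le2k^2. \tag{A.8}$$

*Probability of an irregular passage.* Let $k$ be large, and suppose that all earlier passages are regular. By (A.8), $Z(n_{k-1}+1)\le-6k^5+O(k^4)<-k$. The function $Z$ increases to infinity. Because the gains are nonincreasing,

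$$Z(n+1)-Z(n)\le\min\{t_1+1,(t_n+1)/n\}.$$

The last $n$ with $Z(n)\le k$ therefore has $|Z(n)|\le k$. The calculation leading to (A.8) applies with $n_k=n$ and shows that this $n$ is smaller than $N_k'$. Passage $k$ can thus fail in only three ways:

1. A state other than $k$ or $k+1$ is proposed from $k$ before time $N_k'$. This has probability at most $e^{-k}$.

2. The chain moves to $k+1$ while $Z(n)<-k$. This has probability at most $e^{-k}(1+\log N_k')=O(k^6e^{-k})$.

3. The chain stays at $k$ throughout the times with $k/2\le Z(n)\le k$. At those times $e^{Z(n)}\ge t_n+1$, so the probability of moving is at least $C^{-1}\{Z(n+1)-Z(n)\}$. Staying therefore has probability at most $Ce^{-k/C}$.

These bounds are summable in $k$. Choose $k_0$ so that their sum over $k>k_0$ is at most $1/2$. All transition probabilities are positive, so with positive probability the chain follows the planned path through time $N_{k_0}+1$. On that path the first $k_0$ passages are regular. Hence all passages are regular on an event of positive probability.

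*Divergence.* On this event, let $k\equiv1\pmod m$ be large. By (A.8), the chain stays at $k$ between the two deterministic times at which $t_n$ first exceeds $k^6-2k^5$ and $k^6-k^5$. Between these times, $\log\{\hat g_n(1)/\hat g_n(2)\}$ increases by $k^5+O(1)$. The sequence is therefore not bounded in probability. ∎
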